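# Almost-Sure Limits of Proximal Policy Optimization Under Distribution Mismatch and Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal policy optimization (PPO) departs from the policy gradient theorem in two ways: it samples states without discount weights, and it reuses each sample in several clipped updates. We study the long-run effect of both on the sampled, unregularized algorithm, with tabular softmax policies and a consistent critic. If the temporal-difference residuals are noise-free, as in deterministic environments, PPO converges almost surely to the optimal values in every communicating MDP. This holds for every stepsize, clipping range, number of epochs and buffer size. With noisy residuals, PPO judges a rare action by the mean of an explicit nonlinear function of its advantage estimate, and it converges to the optimum whenever this distortion preserves signs. With one epoch, signs are preserved in every MDP without ties. With two or more epochs the guarantee fails. Given any irreducible MDP, any deterministic policy and any sufficiently small stepsize, bounded zero-mean reward noise can make PPO with one-step advantages converge almost surely to that policy, however large the buffer. We also find the exact almost-sure coefficient of the logarithmic regret, in which distribution mismatch and sample reuse appear as separate factors.

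## 1 Introduction

### 1.1 Problem Description and Motivation

PPO (Schulman et al., 2017) runs the current policy for a fixed number of steps, estimates advantages, and makes several passes of minibatch ascent on a clipped surrogate. Its update is not the gradient of the discounted return. All samples receive equal weight, whereas the policy gradient theorem requires discounted weights (Thomas, 2014; Nota and Thomas, 2020). Moreover, later passes weight a sample by a probability ratio that this same sample has already changed.

Wang et al. (2025) analyze the first discrepancy. They replace the sampled update by a single expected step, prove global convergence for tabular policies, and compute how the mismatch changes the leading error coefficient. The question behind their work concerns the algorithm with its sampling, clipping and reuse: **does PPO find an optimal policy, and if it does not, which departure is responsible?**

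We show that for tabular softmax policies the mismatch affects the rate, while reuse of noisy samples can change the limit.

### 1.2 Related work

Global convergence of exact softmax policy gradient is due to Agarwal et al. (2021), with rates by Mei et al. (2020). Laroche and Tachet des Combes (2021) allow general state weights under a coverage condition, which Wang et al. (2025) verify for undiscounted sampling. These arguments rely on values increasing at every step. Sampled PPO has no such monotonicity.

For sampled updates, Mei et al. (2024) prove almost-sure convergence with any constant stepsize in bandits, and Robertson et al. (2025) extend this to REINFORCE in finite-horizon MDPs. Lattimore (2026) studies logarithmic regret in bandits. These are the closest results in form to ours, but their updates are unbiased and use each sample once. Our exploration lemma develops their use of the conserved sum of logits.

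For PPO, Huang et al. (2024) prove global optimality of a variant based on entropic mirror descent. Jin et al. (2024) and Döring et al. (2026) give stationarity guarantees. The latter cover reshuffled sample reuse, keep the discount weights, and obtain a bound with an error floor. Su et al. (2026) give non-asymptotic guarantees with a jointly trained critic, and Huang et al. (2026) analyze a KL-regularized simplification for post-training. The closest global result is that of Dai et al. (2026), who prove high-probability bounds, up to an error neighborhood, for stochastic tabular PPO-Clip with regularized objectives. We know of no earlier almost-sure optimality theorem for the sampled, unregularized algorithm with arbitrary hyperparameters.

Failure modes of PPO related to exploration and policy parameterization are reported by Wang et al. (2019) and Hsu et al. (2020). In the failure proved here, every action is tried infinitely often and the critic may be exact. The mechanism resembles risk-sensitive learning by nonlinear transformation of residuals (Mihatsch and Neuneier, 2002). Our analysis of rare actions is analogous to invasion criteria in population dynamics (Schreiber et al., 2011).

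### 1.3 Contributions

- **Global convergence for arbitrary hyperparameters.** PPO converges almost surely if its residuals are noise-free or an explicit sign condition holds (Theorem 1). Exploring starts are not needed, and the noise-free case allows ties.
- **Possible limits and exact rates.** We give a criterion that excludes a deterministic policy as a limit, and the exact pathwise regret coefficient (Theorem 2, Corollary 2). The coefficient of Wang et al. (2025) is the case of one epoch and one minibatch.
- **Failure under sample reuse.** Zero-mean reward noise can steer multi-epoch PPO to any prescribed deterministic policy (Theorem 3). With a state-value critic, PPO is correct on all communicating MDPs without ties if and only if it uses one epoch (Corollary 3).

### 1.4 Organization

Section 2 specifies the algorithm and Section 3 states the results. Section 4 works through an example, and Section 5 concludes. All proofs are in the appendices.

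## 2 Background

### 2.1 Markov decision processes

Let $\mathcal S$ be a set of $N$ nonterminal states and $\mathcal A$ a set of $m\ge2$ actions. Taking $a$ in $s$ produces a random pair $(r,s')$ with $|r|\le R_{\max}$ and $s'\in\mathcal S\cup\{z\}$. The terminal state $z$ has value zero and is absent in continuing tasks. For $\gamma\in[0,1)$, let $V^\pi,Q^\pi,A^\pi$ be the value, action-value and advantage functions, and put $V_{\max}=R_{\max}/(1-\gamma)$.

Given an initial distribution $d_0$, the objective is $J(\pi)=\sum_s d_0(s)V^\pi(s)$, and $\mu_{\pi,\gamma}$ is the unnormalized discounted occupancy measure. With $P^\pi$ the transition matrix restricted to $\mathcal S$, the performance difference identity (Kakade and Langford, 2002) reads

$$
V^{\pi'}-V^{\pi}=(I-\gamma P^{\pi'})^{-1}\Gamma,\qquad \Gamma(s)=\sum_a\pi'(a|s)A^\pi(s,a). \tag{1}
$$

The agent follows one trajectory and restarts from $d_0$ upon termination. We call the resulting chain on $\mathcal S$ the *restarted chain*. When it is irreducible, its stationary law is the undiscounted distribution $d_\pi$. A *successor* of $(s,a)$ is a possible next state of this chain.

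**Assumption 1 (Communication).** Every state can be reached from every other state through successors, for some choice of actions.

### 2.2 PPO with distribution mismatch and sample reuse

Let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and $\pi_k=\pi_{\theta_k}$, with $\theta_0$ arbitrary. The hyperparameters are the buffer size $n$, a minibatch size $B$ dividing $n$, the number of epochs $E$, the stepsize $\eta>0$, the clipping range $\epsilon\in(0,1)$, and $\lambda\in[0,1]$. Write

$$
h=\eta/B,\qquad c_+=\log(1+\epsilon),\qquad c_-=-\log(1-\epsilon)>c_+ .
$$

**Sampling.** Round $k$ continues the trajectory under $\pi_k$ and stores $(s_i,a_i,r_i,s_i')$ for $0\le i<n$. The state $s_n$ starts the next round. Residuals are formed from a state-value or an action-value critic:

$$
\delta_i=r_i+\gamma\hat V_k(s_i')-\hat V_k(s_i)\quad\text{or}\quad
\delta_i=\hat Q_k(s_i,a_i)-\sum_a\pi_k(a|s_i)\hat Q_k(s_i,a). \tag{2}
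$$

The generalized advantage estimate (Schulman et al., 2016) is

$$
\hat A_i=\sum_{j\ge i}(\gamma\lambda)^{j-i}\delta_j, \tag{3}
$$

where the sum stops at the end of the episode or of the buffer.

**Updating.** Start from $\theta=\theta_k$. Each of the $E$ epochs partitions the buffer into minibatches of size $B$, by reshuffling or any other rule. For each minibatch $\mathcal B$, a gradient step on the clipped surrogate gives

$$
\theta_{s,a}\leftarrow\theta_{s,a}+h\sum_{i\in\mathcal B:\,s_i=s}\chi_i\,w_i\,\hat A_i\big(\mathbf 1\{a=a_i\}-\pi_\theta(a|s)\big),\qquad w_i=\frac{\pi_\theta(a_i|s_i)}{\pi_k(a_i|s_i)}. \tag{4}
$$

Here $\chi_i=0$ if $\hat A_i>0$ and $w_i\ge1+\epsilon$, or if $\hat A_i<0$ and $w_i\le1-\epsilon$. Otherwise $\chi_i=1$. The final iterate is $\theta_{k+1}$. No discount weight appears in (4).

**The critic.** The critic is fixed at the start of each round, vanishes at $z$, and is bounded by $V_{\max}$. Hence $|\delta_i|\le 2V_{\max}$ and $|\hat A_i|\le X:=2V_{\max}/(1-\gamma\lambda)$. Its error $\beta_k$ is $\|\hat V_k-V^{\pi_k}\|_\infty$ or $\|\hat Q_k-Q^{\pi_k}\|_\infty$.

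**Assumption 2 (Consistent critic).** $\beta_k\to0$ almost surely.

This requires neither an oracle nor extra samples. Lemma 2 shows, for any bounded critic, that every state-action pair is sampled infinitely often. The empirical MDP of all past transitions therefore converges. Values are continuous in the model, uniformly over policies, so evaluating $\pi_k$ in this MDP satisfies Assumption 2.

We call the residuals *noise-free* if the critic is an action-value critic, or if $(r,s')$ is a deterministic function of $(s,a)$. In both cases $|\delta_i-A^{\pi_k}(s_i,a_i)|\le2\beta_k$.

## 3 Main results

### 3.1 The response of PPO to a rare action

Near a deterministic policy, a rare action typically occurs at most once in a buffer. If its estimate is $x$, its log-ratio after $j$ epochs approximately follows

$$
u_0=0,\qquad u_{j+1}=u_j+2hx\,e^{u_j}\,\mathbf 1\{-c_-<u_j<c_+\}. \tag{5}
$$

Define the *response function* $g(x)=u_E/2$. It has the sign of $x$ and does not depend on $n$. For $E=1$ it is linear: $g(x)=hx$. If $E\to\infty$ and then $h\to0$, it tends to $c_+/2$ for $x>0$ and to $-c_-/2$ for $x<0$. Thorough optimization of the surrogate thus retains only the sign of the estimate.

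Let $\sigma$ be a deterministic policy, $b\ne\sigma(s)$ and $1\le\ell\le n$. Consider $\ell$ steps that start with $(s,b)$ and then follow $\sigma$. Let $\hat A^\sigma_\ell(s,b)$ be the estimate (3) of the first step, computed with $\sigma$ and its exact critic in (2). Its mean is $A^\sigma(s,b)$. The *effective advantage* is

$$
\psi^\sigma_\ell(s,b)=\mathbb E\,g\big(\hat A^\sigma_\ell(s,b)\big). \tag{6}
$$

Lemma 3 shows that (6) governs the drift of rare actions.

The function $g$ is continuous outside the set $\mathcal D$ of those $x$ for which some $u_j$, $1\le j<E$, equals $c_+$ or $-c_-$. This set is finite: it is bounded, and the unclipped iterates are nonconstant analytic functions of $x$. We call the stepsize *regular* if no $\hat A^\sigma_\ell(s,b)$ has an atom in $\mathcal D$. Since $\mathcal D$ scales as $1/h$ and omits zero, all but countably many stepsizes are regular.

### 3.2 Global convergence

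**Theorem 1 (Almost-sure global convergence).** *Let Assumptions 1 and 2 hold, with arbitrary $n,B,E,\eta,\epsilon,\lambda$. Suppose that either*

*(i) the residuals are noise-free, or*

*(ii) the stepsize is regular and*

$$
\psi^\sigma_\ell(s,b)\,A^\sigma(s,b)>0\quad\text{for all deterministic }\sigma,\ s\in\mathcal S,\ b\ne\sigma(s),\ 1\le \ell\le n. \tag{7}
$$

*Then, almost surely, $V^{\pi_k}(s)\to V^*(s)$ for every state $s$.*

*Proof.* See Appendix B.

The proof does not require improvement in expectation. It shows that from any logits, with probability bounded below, PPO either gains a fixed amount of value at some later time or stays nearly optimal forever. Values are bounded, and a zero-one law gives the result.

Call the MDP *tie-free* if $A_{\min}:=\min_{\sigma,s,b\ne\sigma(s)}|A^\sigma(s,b)|>0$. This excludes only finitely many hyperplanes of mean rewards, because $A^\sigma(s,b)$ is linear in those rewards, with coefficient one on the reward of $(s,b)$.

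**Corollary 1 (Limited reuse).** *In a tie-free MDP, condition (ii) holds if*

$$
4h(E-1)X<\min\{c_+,\ A_{\min}/X\}. \tag{8}
$$

*In particular, it holds for every stepsize when $E=1$.*

*Proof.* See Appendix B.

### 3.3 Possible limits and exact rates

**Theorem 2 (Limits and pathwise rates).** *Let Assumption 2 hold and the stepsize be regular. Let $\sigma$ be a deterministic policy whose restarted chain is irreducible and aperiodic. For $b\neq\sigma(s)$, put $\Psi(s,b)=d_\sigma(s)\sum_{\ell=1}^n\psi^\sigma_\ell(s,b)$.*

*(a) If some $\Psi(s,b)>0$, then $\mathbb P(\pi_k\to\sigma)=0$.*

*(b) If every $\Psi(s,b)<0$, then almost surely on $\{\pi_k\to\sigma\}$,*

$$
\pi_k(b|s)=k^{-1+o(1)},\qquad \lim_{k\to\infty}\frac1{\log k}\sum_{t<k}\pi_t(b|s)=\frac1{m|\Psi(s,b)|}.
$$

**Corollary 2 (Exact regret coefficient).** *In the setting of Theorem 1, suppose that the stepsize is regular and that the optimal policy $\pi^*$ is unique, with an irreducible and aperiodic restarted chain. Then, almost surely,*

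$$
\lim_{k\to\infty}\frac{\sum_{t<k}[J^*-J(\pi_t)]}{\log k}
=\frac1m\sum_s\frac{\mu_{\pi^*,\gamma}(s)}{d_{\pi^*}(s)}\sum_{b\ne\pi^*(s)}\frac{A^{\pi^*}(s,b)}{\sum_{\ell=1}^n\psi_\ell^{\pi^*}(s,b)}. \tag{9}
$$

*Proofs.* See Appendix C.

The first ratio in (9) measures distribution mismatch. The second contains the effects of reuse, clipping and noise. For $E=1$ and $B=n$, the right side becomes $\frac{m-1}{\eta m}\sum_s\mu_{\pi^*,\gamma}(s)/d_{\pi^*}(s)$. This is the coefficient of $1/t$ found by Wang et al. (2025, Theorem 2) for the expected biased update.

**Remark 1 (Sharpness of (8)).** Take one-step episodes, a state-value critic, and two actions with rewards $0$ and $-d\pm1$, the signs being equally likely. For small $hE$, expanding (5) gives $g(x)=hEx+h^2E(E-1)x^2+O(h^3E^3)$. If $E\ge2$ and $d=h(E-1)/2$, the worse action has positive effective advantage at the optimum. By Theorem 2(a), convergence to the optimum has probability zero. Thus (8) has the correct order in $h(E-1)$ and $A_{\min}$.

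### 3.4 Failure under sample reuse

**Theorem 3 (Zero-mean noise can select any policy).** *Consider an MDP whose restarted chain is irreducible under every deterministic policy, and put $D=2V_{\max}$. Fix $\epsilon$, a deterministic policy $\sigma^\dagger$, and $0<q\le c_+/(16c_-)$.*

*One can add zero-mean noise, bounded by $6D/((1-\epsilon)q)$, to the rewards so that the following holds. If PPO uses a consistent state-value critic, $\lambda=0$, and*

$$
hD\le\frac{(1-\epsilon)c_+}{28},\qquad h(E-1)D\ge q\,c_-, \tag{10}
$$

*then $\pi_k\to\sigma^\dagger$ almost surely, for every buffer size and initialization.*

The noise changes no value function, and $\sigma^\dagger$ may be the worst policy. For any $E\ge2$ and any sufficiently small stepsize, some $q$ satisfies (10). Conversely, one fixed noisy MDP defeats every small stepsize once the number of epochs is large enough. A larger buffer does not help, because a sufficiently rare action is still judged one sample at a time.

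**Corollary 3 (One epoch is necessary and sufficient).** *Fix all hyperparameters and use a consistent state-value critic. PPO converges almost surely to the optimal values in every tie-free communicating MDP with bounded rewards if and only if $E=1$.*

*Proofs.* See Appendix D.

By Theorem 1(i), a consistent action-value critic removes this failure for every number of epochs.

## 4 Numerical Examples

The following numbers are evaluated from (5), (6) and (9), without simulation. Consider one state, one-step episodes and a state-value critic. Action 1 pays $-0.4$ with probability $0.8$ and $2.1$ otherwise, so its mean is $0.1$. Action 2 pays $0.5$ with probability $0.8$ and $-2$ otherwise, so its mean is $0$.

Let $h=0.1$ and $\epsilon=0.2$. For $E=2$, we have $g(x)=0.1x(1+e^{0.2x})$ when $0.8<e^{0.2x}<1.2$, and $g(x)=0.1x$ elsewhere.

| Setting | $\psi$ of action 2 at policy 1 | $\psi$ of action 1 at policy 2 | Almost-sure limit | Regret$/\log k$ |
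|---|---|---|---|---|
| $E=1$ | $-0.0100$ | $+0.0100$ | action 1 | $5/n$ |
| $E=2$, rewards replaced by means | $-0.0198$ | $+0.0202$ | action 1 | $2.525/n$ |
| $E=2$ | $+0.0247$ | $-0.0195$ | action 2 | $\infty$ |

The last limit follows from Steps 2 and 3 of Appendix D, which apply with these signs. Without noise, the second epoch roughly halves the regret. With noise, it counts small residuals twice and large ones once, which reverses the preference.

## 5 Conclusion

Tabular PPO with a consistent critic tolerates the missing discount weights, clipping and arbitrarily large stepsizes when its residuals are noise-free. Reusing noisy residuals replaces the advantage by the effective advantage (6), and this can move the limit to any deterministic policy.

The results are asymptotic, and the time needed to approach a limit may be very long. They do not cover function approximation, adaptive optimizers, advantage normalization, or critics with persistent error.

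## Appendix A. Auxiliary lemmas

Let $\mathcal F_k$ be the history at the start of round $k$, with conditional expectation $\mathbb E_k$ and probability $\mathbb P_k$. Define

$$
\Delta_k(s,a)=\theta_{k+1,s,a}-\theta_{k,s,a},\qquad \nu_k(s)=\sum_{i<n}\mathbb P_k(s_i=s),\qquad p_k(s,a)=\nu_k(s)\pi_k(a|s),
$$

and $Z_k(s)=\sum_ae^{\theta_{k,s,a}}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the MDP and the hyperparameters.

We use two standard facts (Williams, 1991, Chapters 12 and 14).

**(M)** Let $Y_k$ be uniformly bounded and $\mathcal F_{k+1}$-measurable, with $\mathbb E_k|Y_k|=O(b_k)$ for adapted $b_k\ge0$. Almost surely, $\sum_{t<k}(Y_t-\mathbb E_tY_t)$ converges if $\sum b_t<\infty$, and is $o(\sum_{t<k}b_t)$ otherwise. This is the martingale strong law, since the conditional variances are $O(b_k)$.

**(L)** If an event $\Omega\in\mathcal F_\infty$ satisfies $\mathbb P_k(\Omega)\ge c>0$ for all large $k$, then $\mathbb P(\Omega)=1$. This follows from Lévy's zero-one law.

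**Lemma 1 (Increments).** *The sum $\sum_a\theta_{s,a}$ is conserved. There is $C\ge1$ such that all iterates of round $k$ satisfy $\|\theta-\theta_k\|_\infty\le C$, and*

$$
\mathbb E_k|\Delta_k(s,a)|\le Cp_k(s,a).
$$

*A use of sample $i$ changes $\theta_{s_i,a}$ by $O(|\hat A_i|\pi_k(a|s_i))$ if $a\ne a_i$, and by $O(|\hat A_i|(1-\pi_k(a|s_i)))$ if $a=a_i$.*

*Proof.* Summing (4) over $a$ gives conservation. If $\|\theta-\theta_k\|_\infty\le d$, the next step changes each coordinate by at most $\eta Xe^{2d}$. A round has a fixed number of steps, so the displacement is bounded. Hence $\pi_\theta/\pi_k$ is bounded, and the last assertion follows from (4). The expected numbers of samples at $s$ and at $(s,a)$ are $\nu_k(s)$ and $p_k(s,a)$, which gives the expectation bound. ∎

**Lemma 2 (Exploration).** *Let Assumption 1 hold and put $T_k(s,a)=\sum_{t<k}p_t(s,a)$. Almost surely, every pair $(s,a)$ is sampled infinitely often, $T_k(s,a)\to\infty$, and*

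$$
\liminf_k\ \theta_{k,s,a}/T_k(s,a)\le0 .
$$

*In particular, for $\kappa>0$, the event that $\mathbb E_k\Delta_k(s,a)\ge\kappa p_k(s,a)$ for all large $k$ has probability zero.*

*Proof.* Fix $s$. Let $U_k=\sum_a(-\theta_{k,s,a})_+$ and $\Lambda_k=\sum_{t<k}\nu_t(s)/Z_t(s)$. Only actions with $\theta_{k,s,a}\le C$ contribute to $U_{k+1}-U_k$, so $\mathbb E_k|U_{k+1}-U_k|=O(\nu_k(s)/Z_k(s))$. By (M) and conservation, there is an almost surely finite $K$ with

$$
\textstyle\sum_a|\theta_{k,s,a}|\le K(1+\Lambda_k)\quad\text{for all }k. \tag{11}
$$

Suppose $s$ is visited infinitely often. Then $\sum_k\nu_k(s)=\infty$ by (M). If $\Lambda_k$ were bounded, (11) would bound $Z_k(s)$ and force $\Lambda_k\to\infty$. Thus $\Lambda_k\to\infty$. Now

$$
T_k(s,a)=\sum_{t<k}e^{\theta_{t,s,a}}(\Lambda_{t+1}-\Lambda_t). \tag{12}
$$

If $T_k(s,a)$ were bounded, Lemma 1 and (M) would bound $|\theta_{k,s,a}|$, contradicting (12). So $T_k(s,a)\to\infty$, and $(s,a)$ is sampled infinitely often by (M).

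The nonempty set of states visited infinitely often is therefore closed under successors. By Assumption 1 it equals $\mathcal S$.

Finally, suppose the lower limit is positive. Then $\theta_{k,s,a}\to\infty$, so (12) gives $\Lambda_k=o(T_k)$. By (11), $\theta_{k,s,a}=o(T_k)$, a contradiction. The last assertion follows from (M). ∎

Let $\mathcal C\subseteq\mathcal S$, and let $\mathcal N(u)\subseteq\mathcal A$ for $u\in\mathcal C$. Call round $k$ *$\zeta$-settled* if $\beta_k\le\zeta$ and, for every $u\in\mathcal C$:

- each $a\in\mathcal N(u)$ has all its successors in $\mathcal C$, and $|A^{\pi_k}(u,a)|\le\zeta$;
- each $a\notin\mathcal N(u)$ has $\pi_k(a|u)\le\zeta$.

**Lemma 3 (Drift of a rare action).** *Let round $k$ be $\zeta$-settled. Let $s\in\mathcal C$, and let $b\notin\mathcal N(s)$ have all its successors in $\mathcal C$.*

*(a) Suppose the residuals are noise-free and $|A^{\pi_k}(s,b)|\ge\xi/2>0$. If $\zeta$ is small enough in terms of $\xi$, then*

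$$
\operatorname{sgn}\big(A^{\pi_k}(s,b)\big)\,\mathbb E_k\Delta_k(s,b)\ge\frac{h\xi}{8n}\,p_k(s,b).
$$

*(b) Suppose the stepsize is regular and $\mathcal N(u)=\{\sigma(u)\}$ on $\mathcal C$ for a deterministic policy $\sigma$. Then, uniformly as $\zeta\to0$,*

$$
\mathbb E_k\Delta_k(s,b)=\pi_k(b|s)\sum_{i<n}\mathbb P_k(s_i=s)\,\psi^\sigma_{n-i}(s,b)+o(1)\,p_k(s,b).
$$

*Proof.* Write $\pi_b=\pi_k(b|s)$ and $\Delta=\Delta_k(s,b)$. If $s$ is absent from the buffer, then $\Delta=0$. Otherwise, condition on the history up to its first occurrence, at index $i_0$. The probability of an occurrence lies between $\nu_k(s)/n$ and $\nu_k(s)$.

Call $j\ge i_0$ *exceptional* if $s_j\in\mathcal C$ and $a_j\notin\mathcal N(s_j)$. Let $\mathcal E_\varnothing$ be the event that no index is exceptional. Let $\mathcal E_i$ be the event that only $i$ is exceptional and $(s_i,a_i)=(s,b)$. On these events the trajectory stays in $\mathcal C$ from $i_0$ on.

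The remaining outcomes contribute $O(\zeta\pi_b)$ to the mean of $\Delta$. Indeed, those containing $(s,b)$ have two exceptional indices and total probability $O(\zeta\pi_b)$. The others have probability $O(\zeta)$ and satisfy $|\Delta|=O(\pi_b)$.

(a) On $\mathcal E_\varnothing$ all estimates at $s$ are $O(\zeta)$, so $\Delta=O(\zeta\pi_b)$. On $\mathcal E_i$, which has probability at most $\pi_b$, we have $\hat A_i=A^{\pi_k}(s,b)+O(\zeta)$. Each use of sample $i$ is either clipped or moves $\theta_{s,b}$ in the direction of this advantage. The other samples move it by $O(\zeta)$.

On $\mathcal E_{i_0}$, which has probability $\pi_b(1-O(\zeta))$, all other estimates at $s$ are $O(\zeta)$. The first use of sample $i_0$ therefore has ratio $1+O(\zeta)$. It is unclipped and moves $\theta_{s,b}$ by at least $h\xi/4$. The signed conditional mean is thus at least $h\xi\pi_b/8$ for small $\zeta$.

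(b) Since $\mathcal C$ is closed under $\sigma$, (1) gives $|V^\sigma-V^{\pi_k}|\le\zeta/(1-\gamma)$ on $\mathcal C$. On $\mathcal E_\varnothing$ and $\mathcal E_i$, the residuals from $i_0$ on are therefore within $O(\zeta)$ of the *ideal* residuals, which use the exact critic of $\sigma$. By Lemma 1, samples of $(s,\sigma(s))$ move the logits by $O(\zeta)$.

On $\mathcal E_\varnothing$, nothing at $s$ is clipped, and

$$
\Delta=-hE\pi_b\Big(\sum_{i:\,s_i=s}\hat A_i+O(\zeta)\Big).
$$

On this event the trajectory has density $1-O(\zeta)$ with respect to its law under $\sigma$. Under that law each ideal residual has conditional mean zero. So $\mathcal E_\varnothing$ contributes $O(\zeta\pi_b)$.

On $\mathcal E_i$, a use of sample $i$ adds $h\chi_iw_i\hat A_i$ to $\theta_{s,b}$ and subtracts it from $\theta_{s,\sigma(s)}$, up to $O(\zeta)$. Hence $\log w_i=2(\theta_{s,b}-\theta_{k,s,b})+O(\zeta)$ throughout the round. Let $x$ be the ideal estimate of sample $i$. If $x$ has distance at least $t>0$ from $\mathcal D$ and $\zeta$ is small in terms of $t$, induction over the epochs shows that the clipping decisions agree with (5). Then $\Delta=g(x)+O(\zeta)$. By regularity, the excluded values of $x$ have conditional probability tending to zero with $t$.

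The same density comparison shows that $\mathcal E_i$ contributes

$$
\pi_b\big[\mathbb P(s_i=s\mid\text{history up to }i_0)\,\psi^\sigma_{n-i}(s,b)+o(1)\big].
$$

Sum over $i$ and remove the conditioning. ∎

The next lemma keeps a rare action rare, with no assumption on the sign of the drift of the other actions.

**Lemma 4 (Barrier).** *For all $\kappa>0$ and $\rho\in(0,1)$ there is $\xi>0$ with the following property. Let $\pi_{k_0}(b|s)\le\xi$, and let $\tau\ge k_0$ be a possibly infinite stopping time. Suppose that either*

*(i) $\mathbb E_k\Delta_k(s,b)\le-\kappa p_k(s,b)$ for $k_0\le k<\tau$, or*

*(ii) $\mathbb E_{k_0}\sum_{k_0\le k<\tau}p_k(s,b)\le1/\kappa$.*

*Then $\mathbb P_{k_0}\big(\pi_k(b|s)\ge\rho\text{ for some }k_0\le k\le\tau\big)\le1/(2Nm)$.*

*Proof.* Omit $s$ from the notation. Choose $L>0$ with $mCe^{-L}\le\kappa/2$, and set $\Phi_k=\sum_a(\theta_{k,a}-\theta_{k,b}+L)_+$. Then

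$$
\log\frac1{m\pi_k(b)}\le\Phi_k\le m\Big(L+\log\frac1{\pi_k(b)}\Big).
$$

Let $I_k\ni b$ be the set of actions whose term is positive. By conservation,

$$
\Phi_{k+1}-\Phi_k\ge\sum_{a\in I_k}\big(\Delta_k(a)-\Delta_k(b)\big)=-|I_k|\Delta_k(b)-\sum_{a\notin I_k}\Delta_k(a)=:W_k .
$$

For $a\notin I_k$ we have $p_k(a)\le e^{-L}p_k(b)$. Lemma 1 gives $|W_k|\le mC$ and $\mathbb E_k|W_k|\le mCp_k(b)$.

The event in question forces $\sum_{k_0\le t<k}W_t\le-y$ for some $k\le\tau$, where $y=\log(1/(m\xi))-m(L+\log(1/\rho))$. Under (ii), Markov's inequality bounds its probability by $mC/(\kappa y)$.

Under (i), $\mathbb E_kW_k\ge\kappa p_k(b)/2$ before $\tau$. Take $\alpha=\min\{1/(mC),\kappa/(2m^2C^2)\}$. The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives $\mathbb E_ke^{-\alpha W_k}\le1$. The maximal inequality for nonnegative supermartingales then bounds the probability by $e^{-\alpha y}$.

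Both bounds vanish as $\xi\to0$. ∎

The last lemma identifies a buffer on which PPO improves, whatever its hyperparameters.

**Lemma 5 (A favorable buffer).** *Suppose $s$ occurs in buffer $k$, and all samples at $s$ have the same action $a$ and estimates at least $c>0$.*

*(a) For each $b\neq a$, the round increases $\theta_{s,a}-\theta_{s,b}$ by at least $hc(1-\pi_k(a|s))$.*

*(b) Let $f:\mathcal A\to\mathbb R$ satisfy $|f|\le2V_{\max}$ and $\sum_b\pi_k(b|s)f(b)=0$. If $a$ maximizes $\pi_k(b|s)f(b)$, with maximum at least $x>0$, then*

$$
\sum_b\pi_{k+1}(b|s)f(b)\ge\frac{hc\,x^2e^{-C}}{2V_{\max}}.
$$

*Proof.* Each minibatch adds $\alpha(\mathbf 1\{b=a\}-\pi_\theta(b|s))$ to $\theta_{s,b}$, for some $\alpha\ge0$. The first minibatch containing $s$ has $\pi_\theta(\cdot|s)=\pi_k(\cdot|s)$ and $\alpha\ge hc$. This proves (a).

For (b), track $y_b=e^{\theta_{s,b}}f(b)/Z_k(s)$. No step decreases $y_a$ or increases $|y_b|$ for $b\ne a$, so $y_a$ remains the largest term. Since $e^v\ge1+v$, a step increases $\sum_by_b$ by at least

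$$
\alpha y_a(1-\pi_\theta(a|s))-\alpha\sum_{b\ne a:\,f(b)>0}\pi_\theta(b|s)y_b\ \ge\ \alpha y_a\sum_{b:\,f(b)\le0}\pi_\theta(b|s)\ \ge0 .
$$

At the first step containing $s$, we have $y_a\ge x$, and the last sum is at least $x/(2V_{\max})$ because $f$ has mean zero. Initially $\sum_by_b=0$, and finally $Z_{k+1}(s)\le e^CZ_k(s)$. ∎

**Reduction to an accurate critic.** Fix $\beta>0$ and $k_*$. Modify the algorithm so that it switches permanently to the exact critic at the first $k\ge k_*$ with $\beta_k>\beta$. By Assumption 2, the probability of a switch vanishes as $k_*\to\infty$. To prove that an event has probability one, we may therefore assume that $\beta_k\le\beta$ surely for all $k\ge k_*$.

## Appendix B. Proofs for Section 3.2

Let $F(\pi)=\sum_sV^\pi(s)$ and $F^*=\sum_sV^*(s)$.

**Lemma 6 (Progress).** *Assume the setting of Theorem 1. For every $\xi\in(0,1/m)$ there are $\xi'\in(0,\xi)$ and $p_*,G>0$ with the following property. Suppose $\beta_k\le\xi'$ surely for $k\ge k_0$, and none of the numbers $\pi_{k_0}(a|s)$ and $|A^{\pi_{k_0}}(s,a)|$ lies in $(\xi',\xi)$. Then, with $\mathbb P_{k_0}$-probability at least $p_*$, either*

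- *$F(\pi_k)\ge F(\pi_{k_0})+G$ for some $k>k_0$, or*
- *$F(\pi_k)\ge F^*-\xi$ for all $k\ge k_0$.*

*Proof.* We choose $\rho$, $\rho'$ and $\xi'$ in this order, with $\xi>\rho>\rho'>\xi'$, each sufficiently small in terms of its predecessors. Constants in $O(\cdot)$ do not depend on these four numbers.

Write $\bar\pi=\pi_{k_0}$, $\bar A=A^{\bar\pi}$ and $\Gamma_k(s)=\sum_a\pi_k(a|s)\bar A(s,a)$. By (1),

$$
\|A^{\pi_k}-\bar A\|_\infty=O(\|\Gamma_k\|_\infty),\qquad F(\pi_k)-F(\bar\pi)=\sum_s\omega_k(s)\Gamma_k(s), \tag{13}
$$

with weights $1\le\omega_k(s)\le N/(1-\gamma)$.

**Step 1: classification.** Call an action *likely* if $\bar\pi(a|s)\ge\xi$. Call a state *active* if it has a likely action with $|\bar A(s,a)|\ge\xi$. Let $\mathcal C$ be the set of states from which no active state can be reached by likely actions in zero or more steps. It is closed under likely actions.

At a state of $\mathcal C$, call an action *leaky* if it has a successor outside $\mathcal C$. Any other action is *good* if $\bar A\ge\xi$, *bad* if $\bar A\le-\xi$, and *neutral* if $|\bar A|\le\xi'$. Let $\mathcal N(s)$ be the set of neutral actions. Likely actions in $\mathcal C$ are neutral, so good, bad and leaky actions start with probability at most $\xi'$.

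In case (ii) of the theorem, let $\sigma$ choose a most probable action of $\bar\pi$ at every state. These actions are likely. By (1), $V^\sigma-V^{\bar\pi}=O(\xi')$ on $\mathcal C$, so $A^\sigma-\bar A=O(\xi')$ for non-leaky actions. Condition (7) implies $A_{\min}>0$. For small $\xi'$ it follows that $\mathcal N(s)=\{\sigma(s)\}$ on $\mathcal C$, and that $A^\sigma$ and $\bar A$ have the same sign at good and bad actions.

**Step 2: waiting.** Let $\tau$ be the first $k>k_0$ at which one of the following holds:

1. a good action has probability at least $\rho$ under $\pi_k$;
2. a bad or leaky action has probability at least $\rho'$ under $\pi_k$;
3. one of the states $s_0,\dots,s_n$ of round $k-1$ lies outside $\mathcal C$.

For $k_0\le k<\tau$, the policy equals $\bar\pi$ outside $\mathcal C$, and $\|\Gamma_k\|_\infty=O(\rho)$. By (13), round $k$ is $O(\rho)$-settled. Apply Lemma 3(a) in case (i), and Lemma 3(b) with (7) in case (ii). We obtain $\kappa>0$, depending on $\xi$ but not on $\rho,\rho',\xi'$, such that before $\tau$

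$$
\mathbb E_k\Delta_k\ge\kappa p_k\ \text{ for good actions},\qquad \mathbb E_k\Delta_k\le-\kappa p_k\ \text{ for bad actions}. \tag{14}
$$

Let $p_{\min}$ be the smallest positive probability of moving from a state-action pair to a successor. If $(s,b)$ is leaky, round $k$ contains a state outside $\mathcal C$ with conditional probability at least $p_{\min}p_k(s,b)/n$. At most one round before $\tau$ does so. Hence $\mathbb E_{k_0}\sum_{k_0\le k<\tau}p_k(s,b)\le n/p_{\min}$.

Lemma 4 thus applies to every bad or leaky action. For small $\xi'$, the event $\mathcal Y$ that condition 2 holds at no $k\le\tau$ has probability at least $1/2$. Let $\mathcal X$ be the event that $\tau<\infty$ and condition 3 holds at $\tau$.

**Step 3: success on $\mathcal Y\setminus\mathcal X$.** If $\tau<\infty$, condition 1 holds. Then $\Gamma_\tau\ge-O(\rho')$ everywhere, and $\Gamma_\tau(s)\ge\rho\xi-O(\rho')$ at some state. By (13), $F$ has gained at least $\rho\xi/2$.

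If $\tau=\infty$, Lemma 2 and (14) show that, almost surely, $\mathcal C=\mathcal S$ and there is no good action. Thus $\bar A\le\xi'$ everywhere, and (1) gives $V^*-V^{\bar\pi}\le\xi'/(1-\gamma)$. Consequently $F(\pi_k)\ge F^*-O(\rho)\ge F^*-\xi$ for all $k\ge k_0$.

**Step 4: a chance of success on $\mathcal X$.** Condition on the history up to the first state outside $\mathcal C$. The event $\mathcal X$ is determined by then. Require the trajectory to follow a shortest path of likely actions to an active state. This path has fewer than $N$ steps and stays outside $\mathcal C$, where $\pi_{\tau-1}=\bar\pi$. Let $k_1\le\tau+N$ be the round whose buffer first contains the active state.

For $\tau-1\le k\le k_1+1$, Lemma 1 shows that $\pi_k$ is within a constant factor of $\pi_{\tau-1}$. The path therefore has probability bounded below in terms of $\xi$. Also, at every inactive state and for these $k$, actions with $\bar A\ge\xi$ have probability $O(\rho)$, and actions with $\bar A\le-\xi$ have probability $O(\rho')$. Hence

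$$
-O(\rho')\le\Gamma_k(s)\le O(\rho)\quad\text{at inactive states}. \tag{15}
$$

At active states $\pi_{k_1}=\bar\pi$. By (13), $\|A^{\pi_{k_1}}-\bar A\|_\infty=O(\rho)$.

Put $x=\xi^2/m$. Since $\sum_a\bar\pi(a|s)\bar A(s,a)=0$, every active state has $\max_a\bar\pi(a|s)\bar A(s,a)\ge x$. For the rest of round $k_1$, require the following.

- At an active state, a fixed maximizer of $\bar\pi\bar A$ is drawn. It has probability at least $x/(2V_{\max})$ and satisfies $\bar A\ge x$.
- At an inactive state, a most probable action of $\pi_{k_1}$ is drawn. It has probability at least $1/m$, so it satisfies $|\bar A|\le\xi'$.
- Each residual is at least its mean given $(s_j,a_j)$ minus $t$, where $t=x/(4n)$. Since $|\delta_j|\le2V_{\max}$, this has conditional probability at least $t/(t+4V_{\max})$.

The whole continuation has probability at least some $p_1>0$ that depends on $\xi$ but not on the logits. On it, $\delta_j\ge\bar A(s_j,a_j)-t-O(\rho)$ for the rest of the round. Every sample at an active state therefore has $\hat A_i\ge x-nt-O(\rho)\ge x/2$.

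Lemma 5(b) gives $\Gamma_{k_1+1}(s)\ge hx^3e^{-C}/(4V_{\max})$ at each visited active state. At the other active states $\Gamma_{k_1+1}(s)=0$. By (13) and (15), $F$ gains at least $hx^3e^{-C}/(8V_{\max})$ when $\rho'$ is small.

Let $G$ be the smaller of the two gains. The probability of success is at least $\mathbb P_{k_0}(\mathcal Y\setminus\mathcal X)+p_1\mathbb P_{k_0}(\mathcal X)\ge p_1/2$. ∎

**Proof of Theorem 1.** Fix $\xi_0\in(0,1/m)$. For $0\le j\le2Nm$, let $\xi_{j+1}$ be the number $\xi'$ that Lemma 6 assigns to $\xi_j$. Let $p_*$ and $G$ be the smallest of the associated constants. By the reduction in Appendix A, assume that $\beta_k\le\xi_{2Nm+1}$ for $k\ge k_*$.

For any policy, the $2Nm$ numbers $\pi(a|s)$ and $|A^\pi(s,a)|$ miss one of the $2Nm+1$ disjoint intervals $(\xi_{j+1},\xi_j)$. Lemma 6 therefore applies at every round $k\ge k_*$, and hence at every finite stopping time after $k_*$.

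Start at any such round, and apply the lemma again whenever a gain is achieved. Since $|F|\le NV_{\max}$, fewer than $M=\lfloor2NV_{\max}/G\rfloor+1$ successive gains are possible. Thus

$$
\mathbb P_k\Big(\liminf_tF(\pi_t)\ge F^*-\xi_0\Big)\ge p_*^M\qquad(k\ge k_*).
$$

By (L), this event has probability one. Let $\xi_0\to0$ along a sequence. Since $V^\pi\le V^*$ at every state, all values converge. ∎

**Proof of Corollary 1.** Let $|x|\le X$. By induction, $|u_j|\le4hj|x|<c_+<\log2$ for $j\le E-1$. No clipping boundary is reached, so the stepsize is regular and $g(x)=hx\sum_{j<E}e^{u_j}$. Since $|e^{u_j}-1|\le2|u_j|$,

$$
|g(x)-hEx|\le4h^2E(E-1)x^2 .
$$

Taking expectations gives $|\psi^\sigma_\ell/(hE)-A^\sigma|\le4h(E-1)X^2<A_{\min}$, which implies (7). ∎

## Appendix C. Proofs for Section 3.3

**Proof of Theorem 2.** Irreducibility implies Assumption 1. We work on the event $\{\pi_k\to\sigma\}$. Fix $s$ and $b\ne\sigma(s)$, and put $q_k=\pi_k(b|s)$ and $S_k=\sum_{t<k}q_t$. By Lemma 2, $S_k\ge T_k(s,b)/n\to\infty$.

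Let $K$ be the restarted transition matrix of $\sigma$, and let $x_k$ be the first state of round $k$. Round $k$ is $o(1)$-settled with $\mathcal C=\mathcal S$ and $\mathcal N(u)=\{\sigma(u)\}$. Lemma 3(b) gives

$$
\mathbb E_k\Delta_k(s,b)=q_k\big(f(x_k)+o(1)\big),\qquad f(x)=\sum_{i<n}K^i(x,s)\,\psi^\sigma_{n-i}(s,b).
$$

The mean of $f$ under $d_\sigma$ is $\Psi=\Psi(s,b)$. As $K^n$ is irreducible, the Poisson equation $f-\Psi=v-K^nv$ has a solution $v$. Moreover, $\mathbb E_tv(x_{t+1})=K^nv(x_t)+o(1)$. Hence

$$
\sum_{t<k}q_t(f(x_t)-\Psi)=\sum_{t<k}q_t\big(v(x_{t+1})-\mathbb E_tv(x_{t+1})\big)+\sum_{t<k}q_t\big(v(x_t)-v(x_{t+1})\big)+o(S_k).
$$

The first sum on the right is $o(S_k)$ by (M). Summation by parts bounds the second by $O(1+\sum_{t<k}|q_{t+1}-q_t|)$. By Lemma 1 and conservation,

$$
|q_{t+1}-q_t|=O\Big(q_t\sum_{a\ne\sigma(s)}|\Delta_t(s,a)|\Big),
$$

which has conditional mean $o(q_t)$. So the second sum is also $o(S_k)$ by (M). One more application of (M) gives

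$$
\theta_{k,s,b}=(\Psi+o(1))S_k. \tag{16}
$$

If $\Psi>0$, this contradicts Lemma 2, which proves (a).

For (b), put $H_k=\sum_{t<k}1/Z_t(s)$. By (16),

$$
H_k=\sum_{t<k}e^{-\theta_{t,s,b}}q_t=\sum_{t<k}e^{(|\Psi|+o(1))S_t}(S_{t+1}-S_t).
$$

The increments of $S_t$ are at most one, so comparison with an integral gives $\log H_k=(|\Psi|+o(1))S_k$. Therefore $\theta_{k,s,b}=-(1+o(1))\log H_k$ for every $b\ne\sigma(s)$. Conservation then gives $Z_k(s)=H_k^{m-1+o(1)}$.

The increments of $H_k$ are bounded, so a second integral comparison yields

$$
k=\sum_{t<k}Z_t(s)(H_{t+1}-H_t)=H_k^{m+o(1)}.
$$

It follows that $S_k\sim\log k/(m|\Psi|)$ and $q_k=H_k^{-m+o(1)}=k^{-1+o(1)}$. ∎

**Proof of Corollary 2.** By Theorem 1, $\sum_b\pi_k(b|s)A^{\pi^*}(s,b)\to0$ at every state, so uniqueness gives $\pi_k\to\pi^*$. All effective advantages at $\pi^*$ are negative: they equal $g(A^{\pi^*}(s,b))$ in case (i), and they satisfy (7) in case (ii). By (1),

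$$
J^*-J(\pi_t)=\sum_s\mu_{\pi_t,\gamma}(s)\sum_{b\ne\pi^*(s)}\pi_t(b|s)\,|A^{\pi^*}(s,b)|.
$$

Sum over $t$, and use $\mu_{\pi_t,\gamma}\to\mu_{\pi^*,\gamma}$ and Theorem 2(b). ∎

## Appendix D. Proofs for Section 3.4

**Proof of Theorem 3.** At each step, independently of everything else, draw $y$ uniformly from $[5D/(1-\epsilon),\,6D/(1-\epsilon)]$. Independently draw $U$, equal to $1$ with probability $1-q$ and to $-(1-q)/q$ otherwise. Add $yU$ to the reward if the action is $\sigma^\dagger(s)$, and add $-yU$ otherwise. This noise has mean zero and satisfies the stated bound. It has no atoms, so every stepsize is regular.

**Step 1: signs of the effective advantages.** Let $\phi(x)=g(x)-hx=(u_E-u_1)/2$.

First, $|\phi|\le c_-$. Indeed, $\phi=0$ if $u_1\notin(-c_-,c_+)$. Otherwise the last nonzero step of (5) starts inside this interval and has length at most $(1+\epsilon)|u_1|$. All steps have the same sign, so $|u_E-u_1|\le c_-+\epsilon|u_1|\le2c_-$.

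Next, put $\omega=\min\{4h(E-1)D,\ c_+/4\}$. The hypotheses imply $E\ge2$, $hD\le\omega/4$, $qc_-\le\omega/4$ and $q\le1/16$.

An ideal residual $e$ of the original MDP has $|e|\le D$. Thus $x=e\pm y$ satisfies $|x|\ge4D/(1-\epsilon)$ and $|u_1|=2h|x|\le c_+/2$. If (5) leaves the interval, then $|\phi(x)|\ge c_+/4$. If it does not, then $|\phi(x)|\ge(1-\epsilon)h(E-1)|x|$. In both cases $\pm\phi(e\pm y)\ge\omega$. Therefore

$$
\pm\,\mathbb E\,g(e\pm yU)\ge-hD+(1-q)\omega-qc_->0 .
$$

So for every deterministic $\sigma$ and $b\ne\sigma(s)$, the effective advantage is positive if $b=\sigma^\dagger(s)$ and negative otherwise.

**Step 2: approaching a deterministic policy.** Fix a small $\rho>0$ with $\rho\le\min\{D,\ 1/(2m),\ e^{-2C}/2\}$, where $C$ refers to the noisy MDP. By the reduction in Appendix A, assume that $\beta_k\le\rho$ from some round on. For every action, the noise is at least $5D$ with probability at least $q$, and the residual is then at least $D$.

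Suppose $\pi_k(\sigma(s)|s)\ge\rho$ at all states, and let $\xi>0$. Require the trajectory to use $\sigma$, to receive such noise, and to follow repeatedly a fixed closed walk through all states. The walk exists by irreducibility.

By Lemma 5(a), the probability of $\sigma(s)$ never decreases. Until it exceeds $1-\xi$, each round that visits $s$ raises its log-odds by at least $hD\xi$. After a bounded number of rounds, all other actions have probability at most $\xi$. This continuation has probability at least some $p_2(\rho,\xi)>0$.

**Step 3: moving toward $\sigma^\dagger$.** From that round on, let $\tau$ be the first time an action outside $\sigma$ has probability at least $\rho$. Before $\tau$, rounds are $O(\rho)$-settled with $\mathcal C=\mathcal S$ and $\mathcal N(u)=\{\sigma(u)\}$. For small $\rho$, Step 1 and Lemma 3(b) give $\kappa>0$ such that the drift of $b\ne\sigma(s)$ is at least $\kappa p_k(s,b)$ if $b=\sigma^\dagger(s)$, and at most $-\kappa p_k(s,b)$ otherwise.

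Choose $\xi<\rho$ by Lemma 4. With probability at least $1/2$, no action outside $\{\sigma(s),\sigma^\dagger(s)\}$ reaches probability $\rho$ by time $\tau$. On this event there are two cases.

- If $\sigma=\sigma^\dagger$, then $\tau=\infty$.
- Otherwise $\tau<\infty$ almost surely, by Lemma 2. At time $\tau$, some $\sigma^\dagger(s)\ne\sigma(s)$ has probability at least $\rho$, and every action of $\sigma$ has probability at least $e^{-2C}/2\ge\rho$. Replace $\sigma(s)$ by $\sigma^\dagger(s)$ and return to Step 2.

From any sufficiently late round, start with $\sigma$ choosing most probable actions. At most $N+1$ repetitions are needed. With conditional probability at least $(p_2/2)^{N+1}$, all actions outside $\sigma^\dagger$ therefore stay below $\rho$ from some round on. By (L), this happens almost surely. Let $\rho\to0$ along a sequence. ∎

**Proof of Corollary 3.** For $E=1$, apply Corollary 1 and Theorem 1. For $E\ge2$, take one state, one-step episodes and two actions with distinct rewards. Here $\lambda$ has no effect. Scale the rewards so that the first inequality in (10) holds, and choose $q$ small enough for the second. Theorem 3, with $\sigma^\dagger$ the worse action, gives a tie-free MDP in which PPO converges to that action almost surely. ∎

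## References

- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.
- Dai, Q., Liu, Y., Wen, Z. (2026). High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570.
- Döring, L., Schmidt, D., Melcher, M., Kassing, S., Wille, B., Aach, T., Weissmann, S. (2026). An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386.
- Hsu, C., Mendler-Dünner, C., Hardt, M. (2020). Revisiting design choices in proximal policy optimization. arXiv:2009.10897.
- Huang, A., Jiang, N., Kakade, S., Malladi, S., Krishnamurthy, A., Foster, D. (2026). A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.
- Huang, N.-C., Hsieh, P.-C., Ho, K.-H., Wu, I-C. (2024). PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*.
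- Jin, R., Li, S., Wang, B. (2024). On stationary point convergence of PPO-Clip. *ICLR*.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Laroche, R., Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*.
- Lattimore, T. (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Mei, J., Xiao, C., Szepesvári, C., Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Mei, J., et al. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*.
- Mihatsch, O., Neuneier, R. (2002). Risk-sensitive reinforcement learning. *Machine Learning* 49.
- Nota, C., Thomas, P. (2020). Is the policy gradient a gradient? *AAMAS*.
- Robertson, S., Chu, T., Dai, B., Schuurmans, D., Szepesvári, C., Mei, J. (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
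- Schreiber, S., Benaïm, M., Atchadé, K. (2011). Persistence in fluctuating environments. *Journal of Mathematical Biology* 62.
- Schulman, J., Moritz, P., Levine, S., Jordan, M., Abbeel, P. (2016). High-dimensional continuous control using generalized advantage estimation. *ICLR*.
- Schulman, J., Wolski, F., Dhariwal, P., Radford, A., Klimov, O. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Su, J., Liu, M., Zhang, Y., Wu, C. (2026). A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.
- Thomas, P. (2014). Bias in natural actor-critic algorithms. *ICML*.
- Wang, W., Zhou, X., He, J., Duan, X. (2025). Analysis of on-policy policy gradient methods under distribution mismatch. arXiv:2503.22244.
- Wang, Y., He, H., Tan, X., Gan, Y. (2019). Trust region-guided proximal policy optimization. *NeurIPS*.
- Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
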